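# Softmax Attention in the Large-Prompt Regime: a Proof by Dominated Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Boursier and Boyer (2025) showed that a softmax attention layer trained by gradient flow on long prompts reaches a risk no larger than that of its infinite-prompt limit, up to a vanishing error. Their proof rests on non-asymptotic concentration bounds for the layer and its gradients. We give a short proof that needs no concentration bound. Jensen's inequality dominates the gradient of the loss by a quantity that is linear in the prompt measure. The law of large numbers and Fatou's lemma then give the convergence of the training objective. The argument works under weaker assumptions than the original. We also give self-contained proofs of the application to in-context linear regression, for every positive initialization scale, and of the concentration bounds themselves.

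## 1 Introduction

A softmax attention layer depends on its prompt only through the empirical measure of the tokens. For i.i.d. tokens it therefore has an infinite-prompt limit, whose training is often much easier to understand. The main theorem of Boursier and Boyer (2025, Section 4) carries that understanding back to finite prompts. If $\theta_L$ is the gradient flow of the in-context risk $\mathcal R_L$ at prompt length $L$, then

$$
\lim_{t\to\infty}\mathcal R_L(\theta_L(t))\le \lim_{t\to\infty}\mathcal R_\infty(\theta_\infty(t))+o_{L\to\infty}(1).
$$

The difficulty is to show that $\nabla\mathcal R_L\to\nabla\mathcal R_\infty$ uniformly on bounded sets. For one task and one query, this is a law of large numbers. However, the usual bounds on the softmax ratio grow like $\exp(C\sigma^2|Uq|^2)$, where $\sigma$ is the token scale, $U$ the key-query matrix and $q$ the query. Such bounds cannot in general be integrated over queries and tasks. The original proof handles this with deviation inequalities for the numerator and denominator, maximal inequalities on the exceptional event, and a truncation of the query. It carries out these steps for second moments and again for fourth moments.

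We apply the crude exponential bound to an *exponential* moment of the attended token, and then take logarithms. The resulting estimate is polynomial in $\sigma$ and $q$ and holds for every prompt. It lets us pass to the limit under the expectation.

**Contributions.**

- **A short proof of the transfer theorem.** Theorem 4.2 contains the theorem of Boursier and Boyer. It requires six moments of the token scale instead of twelve, and no assumption on tilted moments. The whole proof is in Appendices A and B.
- **Linear regression at any initialization scale.** Theorem 5.1 recovers their application without an upper bound on the initialization scale. We analyze the limiting flow directly.
- **Concentration as a by-product.** Neither theorem uses a rate. For completeness, Proposition 3.3 derives their output and gradient concentration bounds from the same estimate, with smaller powers of $\sigma$ and no logarithms.

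**Related works.** The description of attention as an operator on measures goes back to Vuckovic et al. (2020) and Sander et al. (2022). Castin et al. (2025) computed this operator for Gaussian measures. Bohbot et al. (2025) obtain convergence rates for its output by chaining, and Yang (2026) studies sharp rates for Gaussian tokens. Maulen-Soto and Boyer (2026) transfer training dynamics for rank-one attention on Gaussian data. They record almost sure convergence of the derivatives, and obtain convergence of the risks through concentration bounds. To our knowledge, the original proof is the only earlier proof of the general transfer theorem. We keep its last step, which combines Grönwall's inequality with the monotonicity of the risk.

The results closest to our Lemma 3.1 state that attention over a sub-Gaussian measure grows at most linearly in the query. They appear in the auxiliary lemmas of Boursier and Boyer (2025) and in Cole et al. (2026, Section 3.1). The latter treat empirical measures on a high-probability event. We need a second-moment bound whose dependence on the measure is explicit enough to be averaged. Bounding moments by a square-exponential moment in this way is familiar from entropy inequalities (e.g., Bolley and Villani, 2005). Lemma 3.2 is a standard uniform law of large numbers, and our use of Fatou's lemma is that of Pratt (1960).

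For in-context linear regression, we follow the scheme of Zhang et al. (2024) for linear attention: an invariant subspace, a balance law and a Polyak–Łojasiewicz inequality. A scalar differential equation replaces their smallness condition on the initialization.

**Outline.** Section 2 fixes notation and Section 3 states the estimates on the attention layer. Section 4 presents the transfer theorem, which Section 5 applies to linear regression. Complete proofs are in the appendices.

## 2 Attention as a tilted measure

Tokens lie in $\mathbb R^n$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\pi(f)=\int f\,d\pi$. The parameters are $\theta=(U,V)\in(\mathbb R^{n\times n})^2$, and $B_r=\{\theta:|\theta|\le r\}$.

We measure the tails of a probability measure $\pi$ at scale $\sigma>0$ by

$$
H_\sigma(\pi)=\pi\big(e^{|z|^2/(4\sigma^2)}\big)\ge1 .
$$

This quantity is linear in $\pi$. We call $\pi$ *$\sigma$ sub-Gaussian* if $\pi(e^{a^\top z})\le e^{\sigma^2|a|^2/2}$ for all $a$. Averaging this inequality over $a\sim\mathcal N(0,I_n/(2\sigma^2))$ shows that

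$$
\pi\text{ is }\sigma\text{ sub-Gaussian}\quad\Longrightarrow\quad H_\sigma(\pi)\le2^{n/2}. \tag{1}
$$

**The layer.** Suppose $H_\sigma(\pi)<\infty$. For $a\in\mathbb R^n$, define the tilted measure $\pi^a$ by

$$
\pi^a(f)=\frac{\pi(e^{a^\top z}f)}{\pi(e^{a^\top z})}.
$$

Let $m_\pi(a)$ and $S_\pi(a)$ be its mean and covariance matrix. Differentiation under the integral sign shows that $S_\pi$ is the Jacobian of $m_\pi$. The attention output at a query $q$ and its differential in $\theta$ are

$$
\begin{aligned}
T^\theta[\pi](q)&=V\,m_\pi(Uq),\\
D_\theta T^\theta[\pi](q)\,[U',V']&=V'\,m_\pi(Uq)+V\,S_\pi(Uq)\,U'q .
\end{aligned}\tag{2}
$$

**Finite and infinite prompts.** Given i.i.d. tokens $z_1,z_2,\dots$ of law $\mu$, we set $\mu_L=\frac1L\sum_{i\le L}\delta_{z_i}$ and $\mu_\infty=\mu$. For finite $L$, the map $T^\theta[\mu_L]$ is ordinary softmax attention.

## 3 Convergence of softmax attention

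Both $|m_\pi(a)|^2$ and $|S_\pi(a)|$ are at most $\pi^a(|z|^2)$. By (2), a bound on this second moment controls the layer and its gradient together.

**Lemma 3.1 (Growth bound).** *If $H_\sigma(\pi)<\infty$, then for every $a\in\mathbb R^n$,*

$$
\pi^a(|z|^2)\le72\,\sigma^4|a|^2+12\,\sigma^2\log H_\sigma(\pi).
$$

The lemma is deterministic and assumes no centering, so it applies to every realization of $\mu_L$.

**Lemma 3.2 (Almost sure convergence).** *If $H_\sigma(\mu)<\infty$, then almost surely $H_\sigma(\mu_L)\to H_\sigma(\mu)$, and $(m_{\mu_L},S_{\mu_L})\to(m_\mu,S_\mu)$ uniformly on bounded subsets of $\mathbb R^n$.*

These two lemmas, proved in Appendix A, are all that Sections 4 and 5 require. Lemma 3.1 also yields rates.

**Proposition 3.3 (Output and gradient concentration).** *Let $\mu$ be $\sigma$ sub-Gaussian with $\sigma\ge1$. Let $q$ be $1$ sub-Gaussian and independent of the prompt. For $r\ge1$ and $\theta\in B_r$, write $T_L=T^\theta[\mu_L](q)$. Then for all $L\ge1$,*

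$$
\begin{aligned}
\mathbb E|T_L-T_\infty|^2+\mathbb E|\nabla_VT_L-\nabla_VT_\infty|^2&\le C\sigma^4L^{-c/\sigma^2},\\
\mathbb E|\nabla_UT_L-\nabla_UT_\infty|^2&\le C\sigma^8L^{-c/\sigma^2},
\end{aligned}
$$

*where $c=1/(32r^2)$ and $C$ depends only on $n$ and $r$.*

The proof is in Appendix D. The corresponding prefactors in Boursier and Boyer (2025, Section 3) are $\sigma^6\log L$ and $\sigma^{12}(\log L)^2$.

## 4 General in-context learning

A token is now a pair $z=(x,y)\in\mathbb R^d\times\mathbb R^k$, so $n=d+k$. A task $\mu$ is drawn from a distribution $\mathcal D$. Given $\mu$, the prompt tokens and a test pair $(x_{\rm q},y_{\rm q})$ are i.i.d. of law $\mu$. The query is $q=(x_{\rm q},0)$.

For a measurable loss $\ell$ and $L\in\{1,2,\dots,\infty\}$, the risk is

$$
\mathcal R_L(\theta)=\mathbb E\,\ell\big(T^\theta[\mu_L](q),\,y_{\rm q}\big).
$$

We let $\theta_L$ be any solution on $[0,\infty)$ of

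$$
\dot\theta_L=-\nabla\mathcal R_L(\theta_L),\qquad\theta_L(0)=\theta_0,
$$

where $\theta_0$ does not depend on $L$.

**Assumption 4.1.** There are a constant $K$ and a measurable scale $\sigma_\mu\ge1$ such that:

- (i) $H_{\sigma_\mu}(\mu)\le K$ and $\mu(|x|^4)\le K$, for $\mathcal D$-almost every $\mu$;
- (ii) $\mathbb E\,\sigma_\mu^6<\infty$;
- (iii) $\ell(\cdot,y)$ is $C^1$ for every $y$, and $|\nabla_1\ell(\hat z,y)|\le K(1+|\hat z|+|y|)$.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds, that $\mathcal R_\infty$ is a real-valued $C^2$ function, and that $\theta_\infty$ stays in $B_\rho$ for some $\rho>0$. Then for every $\varepsilon>0$ there is $L(\varepsilon)$ such that, for all $L\ge L(\varepsilon)$,*

$$
\lim_{t\to\infty}\mathcal R_L(\theta_L(t))\le\lim_{t\to\infty}\mathcal R_\infty(\theta_\infty(t))+\varepsilon .
$$

**Sketch of proof.** On a ball of parameters, Lemma 3.1 bounds the gradient of the loss by $Y\,H_{\sigma_\mu}(\mu_L)$, where $Y$ depends only on the task and the test pair. By linearity of $H_{\sigma_\mu}$, this bound has the same finite expectation for all $L$. Fatou's lemma then turns Lemma 3.2 into locally uniform convergence of $\nabla\mathcal R_L$. The two flows therefore stay close until the limiting risk is nearly attained, after which the finite-prompt risk can only decrease. Appendix B gives the full proof. ∎

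**Remark 4.3 (The original hypotheses imply ours).** Boursier and Boyer make the same assumptions on $\mathcal R_\infty$ and $\theta_\infty$. They take $\mu$ to be $\sigma_\mu$ sub-Gaussian and $x_{\rm q}$ to be conditionally $1$ sub-Gaussian, which gives (i) by (1). They assume $\mathbb E\sigma_\mu^{12}<\infty$, which gives (ii). Their loss is $1$-smooth with $\nabla_1\ell(0,0)=0$, which gives (iii). We do not need their conditions on tilted moments or on the decay of $\mathbb E[L^{-c/\sigma_\mu^2}]$.

Their statement is also covered if sub-Gaussianity is required only after centering. In that case, their tilted-moment condition at $U=0$ gives $\mu(|z|^4)\le M\sigma_\mu^8$ and $\mu(|x|^4)\le M$ for a constant $M$. Since $|z|^2\le2|z-\mu(z)|^2+2|\mu(z)|^2$, Assumption 4.1 then holds with the scale $\sqrt2\,\sigma_\mu^2$.

## 5 In-context linear regression

Let $\Sigma\in\mathbb R^{d\times d}$ be positive definite. A task is given by $w\sim\mathcal N(0,I_d)$, and its tokens are $(x,w^\top x)$ with $x\sim\mathcal N(0,\Sigma)$. The loss is $\ell(\hat z,y)=\frac12(\hat z_{d+1}-y)^2$. We use the initialization of Zhang et al. (2024):

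$$
U(0)=\alpha\begin{pmatrix}\Theta\Theta^\top&0\\0&0\end{pmatrix},\qquad
V(0)=\alpha\begin{pmatrix}0_{d\times d}&0\\0&1\end{pmatrix},\qquad|\Theta\Theta^\top|=1 .
$$

**Theorem 5.1.** *For every $\alpha>0$, the risk $\mathcal R_\infty(\theta_\infty(t))$ converges to the Bayes risk, which is $0$. Moreover, for every $\varepsilon>0$ there is $L(\varepsilon)$ such that, for all $L\ge L(\varepsilon)$,*

$$
\lim_{t\to\infty}\mathcal R_L(\theta_L(t))\le\varepsilon .
$$

**Sketch of proof.** By symmetry, the infinite-prompt flow moves only a $d\times d$ block $A$ of $U$ and one entry $b$ of $V$. It preserves $|A|=b$, which keeps it bounded. One diagonal entry of $A$ in an eigenbasis of $\Sigma$ stays away from zero, and hence so does $b$. The risk then decays exponentially, and Theorem 4.2 applies. Appendix C gives the full proof. ∎

Boursier and Boyer (2025, Section 5) state this result for $0<\alpha<\sqrt2/(d^{1/4}\|\Sigma\|_{\rm op})$.

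## 6 Conclusion

Transferring training guarantees from infinite to finite prompts requires only almost sure convergence of the gradient of the loss and a suitable integrable bound on it. One application of Jensen's inequality to the tilted measure supplies that bound. Like the original theorem, Theorem 4.2 gives no explicit value of $L(\varepsilon)$, since it assumes no rate of convergence for the limiting flow.

# Appendix

## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

Let $g(z)=e^{|z|^2/(12\sigma^2)}$. Since $|a||z|\le3\sigma^2|a|^2+|z|^2/(12\sigma^2)$, we have $e^{\pm a^\top z}\le e^{3\sigma^2|a|^2}g(z)$. Jensen's inequality, applied to $\exp$ and then to $t\mapsto1/t$, gives

$$
\exp\Big(\frac{\pi^a(|z|^2)}{12\sigma^2}\Big)\le\pi^a(g)\le\pi(e^{a^\top z}g)\,\pi(e^{-a^\top z})\le e^{6\sigma^2|a|^2}\pi(g^2)\,\pi(g).
$$

By Hölder's inequality, $\pi(g^2)\pi(g)\le\pi(g^3)=H_\sigma(\pi)$. Take logarithms. ∎

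### A.2 Proof of Lemma 3.2

For $f(z)\in\{1,z,zz^\top\}$, let $\Phi_L(a)=\mu_L(e^{a^\top z}f)$. By the strong law of large numbers, almost surely $H_\sigma(\mu_L)\to H_\sigma(\mu)$ and $\Phi_L(a)\to\Phi_\infty(a)$ for all $a\in\mathbb Q^n$. Fix such an outcome.

On $\{|a|\le r\}$, the function $\Phi_L$ has Lipschitz constant at most

$$
\mu_L\big((1+|z|)^3e^{r|z|}\big)\le C_{r,\sigma}\,H_\sigma(\mu_L),
$$

which is bounded over $L\le\infty$. The convergence on $\mathbb Q^n$ thus extends to uniform convergence on every ball. For $f=1$, the limit is continuous and positive, so it is bounded away from zero on every ball. Hence the ratios $\mu_L^a(z)$ and $\mu_L^a(zz^\top)$ converge uniformly on balls, and so do the covariances. ∎

## B Proof of Theorem 4.2

Write $\sigma=\sigma_\mu$. For $L\le\infty$, set

$$
H_L=H_\sigma(\mu_L),\qquad T_L=T^\theta[\mu_L](q),\qquad G_L(\theta)=\nabla_\theta\,\ell(T_L,y_{\rm q}).
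$$

Fix any $r>0$. Below, $C$ denotes constants depending only on $r$, $n$ and $K$.

**Domination.** Let

$$
\xi=1+|x_{\rm q}|+|y_{\rm q}|/\sigma,\qquad s=\sigma^2\,\xi\,H_L^{1/3}\ \ge\ 1+|y_{\rm q}| .
$$

For $\theta\in B_r$ we have $|Uq|\le r|x_{\rm q}|$. Since $\log H_L\le\frac32H_L^{2/3}$, Lemma 3.1 gives $\mu_L^{Uq}(|z|^2)\le Cs^2$. By (2) and Assumption 4.1(iii),

$$
|T_L|\le Cs,\qquad|D_\theta T_L|\le C\xi s^2,\qquad|\nabla_1\ell(T_L,y_{\rm q})|\le Cs .
$$

The chain rule yields

$$
\sup_{B_r}|G_L|\le Y H_L,\qquad\text{where }Y=C\sigma^6\xi^4 . \tag{3}
$$

Given $\mu$, the variables $Y$ and $H_L$ are independent, and $\mathbb E[H_L\mid\mu]=H_\infty\le K$. Assumption 4.1(i) also gives $\mathbb E[\xi^4\mid\mu]\le C$, because $|y|^4/\sigma^4\le32\,e^{|z|^2/(4\sigma^2)}$. Therefore

$$
\mathbb E[YH_L]=\mathbb E[YH_\infty]\le C\,\mathbb E\sigma^6<\infty . \tag{4}
$$

At $\theta=0$ the layer outputs $0$, so $\mathcal R_L(0)=\mathcal R_\infty(0)$ is finite. As $r$ is arbitrary, (3) and (4) justify differentiation under the expectation. Thus each $\mathcal R_L$ is finite and $C^1$, with $\nabla\mathcal R_L=\mathbb E\,G_L$.

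**Passing to the limit.** Take $r=2\rho$ and let $\delta_L=\sup_{B_{2\rho}}|G_L-G_\infty|$. Apply Lemma 3.2 conditionally on $\mu$. Almost surely $H_L\to H_\infty$, and by (2) both $T_L$ and $D_\theta T_L$ converge uniformly on $B_{2\rho}$. Since $\nabla_1\ell(\cdot,y_{\rm q})$ is uniformly continuous on bounded sets, $\delta_L\to0$ almost surely.

By (3), the variables $Y(H_L+H_\infty)-\delta_L$ are nonnegative. Fatou's lemma and (4) give

$$
2\,\mathbb E[YH_\infty]\le2\,\mathbb E[YH_\infty]-\limsup_{L\to\infty}\mathbb E\,\delta_L .
$$

Consequently,

$$
\eta_L:=\sup_{B_{2\rho}}|\nabla\mathcal R_L-\nabla\mathcal R_\infty|\le\mathbb E\,\delta_L\longrightarrow0 .
$$

The two risks agree at the origin, so we also have $|\mathcal R_L-\mathcal R_\infty|\le2\rho\,\eta_L$ on $B_{2\rho}$.

**Comparing the flows.** This step follows Boursier and Boyer (2025). Each risk is nonincreasing along its own flow, so both limits in the theorem exist in $[-\infty,\infty)$. The limit $\mathcal R^\star=\lim_t\mathcal R_\infty(\theta_\infty(t))$ is finite because $\theta_\infty$ is bounded. Choose $\tau$ with $\mathcal R_\infty(\theta_\infty(\tau))\le\mathcal R^\star+\varepsilon/2$.

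Let $\beta$ be a Lipschitz constant of both $\mathcal R_\infty$ and $\nabla\mathcal R_\infty$ on $B_{2\rho}$. Up to the first time at which $|\theta_L|=2\rho$,

$$
|\theta_L(t)-\theta_\infty(t)|\le\eta_Lt+\beta\int_0^t|\theta_L(t')-\theta_\infty(t')|\,dt' .
$$

Grönwall's inequality bounds the left-hand side by $\eta_Lte^{\beta t}$. For large $L$ we have $\eta_L\tau e^{\beta\tau}<\rho$. Then $|\theta_L|$ cannot reach $2\rho$ by time $\tau$, so the bound holds on all of $[0,\tau]$. For every $t\ge\tau$, it follows that

$$
\mathcal R_L(\theta_L(t))\le\mathcal R_L(\theta_L(\tau))\le\mathcal R^\star+\frac\varepsilon2+\eta_L\big(2\rho+\beta\tau e^{\beta\tau}\big).
$$

The last term is at most $\varepsilon/2$ for all large $L$. ∎

## C Proof of Theorem 5.1

**Checking the assumptions.** Take $\sigma_\mu^2=\max(1,\|\Sigma\|_{\rm op})(1+|w|^2)$. Since $|z|^2\le(1+|w|^2)|x|^2$, applying (1) to $x$ gives $H_{\sigma_\mu}(\mu)\le2^{d/2}$. The law of $x$ is a fixed Gaussian, $\sigma_\mu$ has all moments, and the loss is quadratic. So Assumption 4.1 holds.

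The token law is $\mu=\mathcal N(0,\Gamma_w)$, with

$$
\Gamma_w=\begin{pmatrix}\Sigma&\Sigma w\\w^\top\Sigma&w^\top\Sigma w\end{pmatrix}.
$$

As in Castin et al. (2025), $m_\mu(a)=\nabla_a\log\mu(e^{a^\top z})=\Gamma_wa$. Hence $T^\theta[\mu](q)=V\Gamma_wUq$, and $\mathcal R_\infty$ is a polynomial. By Theorem 4.2, it remains to show that $\theta_\infty$ is bounded and that its risk tends to $0$.

**Reducing the flow.** Write the first $d$ columns of $U$ as $\binom{A}{u^\top}$ and the last row of $V$ as $(v^\top,b)$. No other entry affects the risk. With $x=x_{\rm q}$, the prediction error is

$$
v^\top\Sigma Ax+(v^\top\Sigma w)(u^\top x)+b\,w^\top\Sigma Ax+b\,(w^\top\Sigma w)(u^\top x)-w^\top x .
$$

It changes sign under $(u,v,w)\mapsto(-u,-v,-w)$. The law of $w$ is symmetric, so $\mathcal R_\infty$ is even in $(u,v)$, and its gradient in these variables vanishes at $u=v=0$. By uniqueness of solutions, only $(A,b)$ moves. This pair follows the gradient flow of

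$$
F(A,b)=\tfrac12\big|(b\Sigma A-I_d)\Sigma^{1/2}\big|^2,\qquad\text{for which}\qquad\nabla_AF=b\,\Sigma(b\Sigma A-I_d)\Sigma .
$$

**Boundedness.** The function $F$ depends only on the product $bA$, so $\langle A,\nabla_AF\rangle=b\,\partial_bF$. Thus $|A|^2-b^2$ keeps its initial value $0$. Since $F$ is nonincreasing and $\Sigma$ is invertible, $|bA|=b^2$ is bounded. The flow is therefore global and bounded.

If $b$ vanished at some time, the flow would be at the equilibrium $(0,0)$, which uniqueness forbids. Hence $0<b=|A|\le\bar b$ for some constant $\bar b$.

**Convergence of the risk.** Since $\Theta\ne0$, there is a unit eigenvector $e$ of $\Sigma$ with $\Theta^\top e\ne0$. Let $\lambda$ be its eigenvalue and set $h=e^\top Ae$. Then

$$
h(0)=\alpha|\Theta^\top e|^2>0,\qquad\dot h=b\lambda^2(1-\lambda bh).
$$

So $\dot h>0$ whenever $h<1/(\lambda\bar b)$. At all times, this gives

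$$
b=|A|\ge h\ge\gamma:=\min\{h(0),\,1/(\lambda\bar b)\}>0 .
$$

It follows that

$$
\dot F\le-|\nabla_AF|^2\le-2\gamma^2\lambda_{\min}(\Sigma)^3F,
$$

and $F\to0$. This limit is the Bayes risk because $\ell\ge0$. ∎

## D Proof of Proposition 3.3

Here $C$ depends only on $n$ and $r$. Until the last step, expectations are conditional on $q$. Set $a=Uq$, $s=\sigma^2(1+|q|)$, and

$$
f(z)=\big(z/s,\ zz^\top/s^2\big),\qquad\Delta=\mu_L^a(f)-\mu^a(f).
$$

Lemma 3.1 gives $|\mu_L^a(f)|\le C(1+\log H_\sigma(\mu_L))$ for all $L\le\infty$. By (1), $\mathbb EH_\sigma(\mu_L)\le2^{n/2}$. Hence

$$
|\mu^a(f)|\le C,\qquad\mathbb E|\Delta|^8\le C . \tag{5}
$$

Let $\bar f=f-\mu^a(f)$ and $\omega=e^{a^\top z}/\mu(e^{a^\top z})$. Since $s\ge\sigma$, we have $\mu(|\bar f|^4)\le C$. A sub-Gaussian measure is centered, so $\mu(e^{a^\top z})\ge1$ and $\mu(\omega^4)\le e^{8\sigma^2|a|^2}$.

The usual error formula for self-normalized importance sampling is $\mu_L(\omega)\Delta=\mu_L(\omega\bar f)$ (see Agapiou et al., 2017). It follows directly from the definition of $\mu_L^a$, and we rewrite it as

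$$
\Delta=\mu_L(\omega\bar f)+\mu_L(1-\omega)\,\Delta .
$$

Both empirical means on the right are averages of $L$ centered i.i.d. variables. Their $L^2$ norms are therefore at most $C\kappa$, where $\kappa=e^{2\sigma^2|a|^2}/\sqrt L$.

Let $p\in\{2,4\}$. Take norms in the last identity, multiply by $|\Delta|^{p-1}$, and use the Cauchy–Schwarz inequality with (5). This gives $\mathbb E|\Delta|^p\le C\kappa$. Combining it with (5) once more,

$$
\mathbb E|\Delta|^p\le C\min(1,\kappa)\le C\kappa^{1/(16r^2\sigma^2)}\le C\,e^{|q|^2/8}\,L^{-c/\sigma^2}. \tag{6}
$$

By the definition of $f$ and (5),

$$
|m_{\mu_L}(a)-m_\mu(a)|\le s|\Delta|,\qquad|S_{\mu_L}(a)-S_\mu(a)|\le Cs^2\big(|\Delta|+|\Delta|^2\big).
$$

Insert these bounds in (2), square, and apply (6). The two conditional mean squared errors in the proposition are then at most $\sigma^4$ and $\sigma^8$, respectively, times

$$
C\,(1+|q|)^6\,e^{|q|^2/8}\,L^{-c/\sigma^2}.
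$$

Finally, integrate over $q$. By (1), $\mathbb E\big[(1+|q|)^6e^{|q|^2/8}\big]\le C\,\mathbb E\,e^{|q|^2/4}\le C$. ∎
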